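# Evaluating ω-Regular Robustness in Polynomial Time from Parity Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ω-regular specification says which executions are correct, and it also suggests which of them are correct by a wide margin. Fisman and Sudit formalized this by giving each letter of a word a rank, and deriving from the ranks a robustness value. Their central theorem says that the letter ranks recover the natural rank of the word. Their algorithm computes the value through a robustness automaton, which can be exponentially large. We show that the theorem fails on a three-letter language, and that no choice of the reset points on which it rests can repair it. We give a letter rank for which it holds for all ω-regular languages and all infinite words. The resulting robustness value of a lasso word can be computed in polynomial time from any deterministic parity automaton for the language. If that automaton has $n$ states and ranks in $[0..d]$, where $2\le d\le n$, the worst-case size of the robustness automaton is $2^{\Theta(dn\log n)}$. The lower bound holds over three letters, even for deterministic mean-payoff automata that compute only the value of the period. Deciding whether some accepted lasso word reaches a given period-value is PSPACE-complete.

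## 1 Introduction

Two executions can satisfy the same property with very different margins. A server that answers each request at once and a server that answers after long delays both answer every request, but we trust the first one more. It is desirable to read such preferences off the property itself, without asking the user for weights or for a model of faults. It is also desirable to be able to compute them.

**Notions of robustness.** Tabuada and Neider [TN16] gave LTL a five-valued semantics that separates mild violations from severe ones. Fisman and Sudit [FS25a] refined this to an infinite domain of values that depends only on the language $L$. They start from the natural ranks of infinite words, due to Ehlers and Schewe [ES22], and of infixes, due to Bohn and Löding [BL24]. They then rank individual letters, color each letter by comparing consecutive ranks, and average the colors. The link between the letters and the language is their *correlation theorem* [FS25a, Thm. 5.7]: the least letter rank that occurs infinitely often is the natural rank of the word.

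The value is computed in [FS25a] from a *robustness automaton*, which is also the input to the runtime consultants for robustness in [FS25b]. An example in [FS25a] shows that this automaton may need $2^n$ states when $L$ has a deterministic parity automaton (DPA) with $n$ states. The precise DPA of [BL24] also ranks letters semantically, but it does not produce the ranks wanted for robustness [FS25a, Sec. 6]. The polynomial-size canonical models of [ES22, CLW26] represent $L$ and do not address robustness values.

**The difficulty with resets.** In [FS25a] a letter gets the rank of the infix read since a *reset point*, which moves forward along the word. A reset can erase something that is needed later.

**Example 1.1.** Over $\{a,b,c\}$, let $L_{\leftrightarrow}$ require that $a$ occurs infinitely often iff $b$ does. An infix has rank 0 if it contains both $a$ and $b$, rank 1 if it contains one of them, and rank 2 otherwise. In $(acbc)^\omega$ every $c$ causes a reset, so an $a$ and a $b$ are never seen together. The letter ranks are $1,2,1,2,\dots$, which signals rejection. Yet the word is in $L_{\leftrightarrow}$ and has natural rank 0.

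**Ranking letters without resets.** We consider all infixes that end at a letter, and take the least rank to which the letter lowers one of them. The main results are as follows, where $L$ is given by a DPA with $n$ states and ranks in $[0..d]$.

1. The correlation theorem holds for the new ranks, on all infinite words (Theorem 5.2). The resulting value respects $L$ and changes sign under complementation (Theorem 5.6).
2. The value of $uv^\omega$ is computable in time $O(dn(|u|+n^2|v|))$ after polynomial preprocessing of the DPA (Theorem 6.3). This removes the exponential step from the procedure of [FS25a].
3. A robustness automaton with at most $(d+2)n^{dn+1}$ states always exists (Theorem 6.2). For $2\le d\le n$, some languages over three letters need $2^{\Omega(dn\log n)}$ states (Theorem 6.4). With $d$ unrestricted, the worst case is thus $2^{\Theta(n^2\log n)}$.
4. It is PSPACE-complete to decide whether $L$ contains a lasso word whose period-value reaches a given threshold (Theorem 6.5).

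These results concern the corrected definitions. The new letter ranks coincide with those of [FS25a] on prefix-independent languages with two natural ranks (Proposition 5.3).

## 2 Preliminaries

Positions in a word start at 1. We write $w[j..k]$ for an infix, $w[..k]$ for a prefix and $w[j..]$ for a suffix. A round bracket excludes the endpoint. A *lasso word* has the form $uv^\omega$ with $v\neq\varepsilon$.

A DPA accepts a word if the least rank seen infinitely often is even. Ranks may be on states or on transitions. Moving them from states to transitions costs nothing, and the converse takes at most $n|\Sigma|+1$ states. Our bounds hold for both conventions. We assume that all states are reachable and that $d\ge1$. Throughout, $L$ is ω-regular and is neither $\emptyset$ nor $\Sigma^\omega$; in these two cases all words are equally robust.

Write $x\sim_L y$ if $xw\in L\Leftrightarrow yw\in L$ for all $w\in\Sigma^\omega$, and let $[x]$ be the class of $x$. If there is only one class, $L$ is *prefix-independent*. The class $[x]$ is *trivial* if $x\Sigma^\omega$ is contained in $L$ or disjoint from it. The transitions $[x]\to[x\sigma]$ make the classes a graph. A *component* is a maximal set of mutually reachable non-trivial classes, possibly a single class without a loop.

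We recall the natural ranks in the form used in [FS25a]. For an infinite set $I$ of positions, $\mathit{inj}_I(w)$ consists of the words obtained from $w$ by inserting, after each $k\in I$, some $z_k\in\Sigma^*$ with $w[..k]z_k\sim_L w[..k]$.

**Definition 2.1 (Natural rank of a word [ES22, FS25a]).** The rank $\Omega^{word}(w)$ is $-2$ if $x\Sigma^\omega\subseteq L$ for some prefix $x$ of $w$. It is $-1$ if $x\Sigma^\omega\cap L=\emptyset$ for some prefix $x$. The remaining words are ranked by induction on $i\ge0$. A word $w$ with no smaller rank has rank $i$ if:

- $i$ is even iff $w\in L$; and
- for some infinite $I$, every $w'\in \mathit{inj}_I(w)$ has rank below $i$ or satisfies $w'\in L\Leftrightarrow w\in L$.

**Definition 2.2 (Natural rank of an infix [BL24, FS25a]).** The rank $\Omega^{infix}(u,v)$ is $-2$ if $uv\Sigma^\omega\subseteq L$, and $-1$ if $uv\Sigma^\omega\cap L=\emptyset$. Otherwise it is
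$$\max\{\Omega^{word}(u(vz)^\omega) : vz\ne\varepsilon,\ uvz\sim_L u\},$$
or $\infty$ if this set is empty.

When $w$ is understood, we abbreviate
$$\rho(j,k)=\Omega^{infix}(w[..j),\,w[j..k]).$$

## 3 Requirements for the rank of a letter

A *letter ranking* is a function $f$ on $\Sigma^+$, where $f(x)$ is thought of as the rank of the last letter of $x$. The main demand on it is the statement of the correlation theorem.

**Requirement 3.1 (Correlation).** For every $w\in\Sigma^\omega$, $\liminf_k f(w[..k])=\Omega^{word}(w)$.

Two further demands explain our choice of ranking. We state them for prefix-independent languages, where the rank of an infix does not depend on its context. The second is asserted in [FS25a, Claim A.2].

**Requirement 3.2 (Agreement with infix ranks).** For every $v\in\Sigma^+$, $\min_k f(v[..k])=\Omega^{infix}(\varepsilon,v)$.

**Requirement 3.3 (More history cannot raise a rank).** For all $z\in\Sigma^*$ and $x\in\Sigma^+$, $f(zx)\le f(x)$.

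The ranking of [FS25a, Defs. 5.1–5.6] gives the $k$-th letter the rank $\rho(r(k),k)$. The reset point $r(k)$ is obtained from $i=r(k-1)$ as follows, with $r(0)=1$. Call $k$ *influential* if some $j\in[i..k]$ satisfies $\rho(i,k)=\rho(j,k)<\rho(j,k-1)$.

- If $k$ is influential, $r(k)$ is the largest $j\in[i..k]$ with $\rho(j,k)=\rho(i,k)$.
- Otherwise, let $l\in[i..k]$ be least with $\rho(l,k)=\rho(k,k)$. Then $r(k)$ is the largest $j\in[l..k]$ such that the infixes $w[j..k]z$ and $w[l..k]z$ have equal ranks for all $z\in\Sigma^*$.

More generally, a *reset scheme* chooses for each $x\in\Sigma^+$ a position $r(x)\in[1..|x|]$, with $r(x)\le r(x\sigma)$. It ranks the last letter of $x$ by $\rho(r(x),|x|)$.

**Proposition 3.4 (Resets do not suffice).** *For $L_\leftrightarrow$, the ranking of [FS25a] violates Requirement 3.1 on $(acbc)^\omega$. Moreover, no reset scheme meets Requirement 3.1 for this language.*

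Thus [FS25a, Thm. 5.7] is false as stated. So is [FS25a, Thm. 6.6], which asserts that a DPA with these letter ranks recognizes $L$.

## 4 Towards the definition: ranks as paths

We first describe the natural ranks by paths in a small graph. The *rank* of a non-empty path is the least rank of its transitions. Cycles need not be simple.

**Definition 4.1 (Normal presentation).** A *normal presentation* of $L$ is a finite partial deterministic automaton with non-negative ranks on transitions and no initial state. Each state lies *over* a non-trivial class, each such class has a state over it, and the following hold.

- **(N1)** A state over $[u]$ has a $\sigma$-transition iff $[u\sigma]$ is in the component of $[u]$. The transition then leads to a state over $[u\sigma]$. An infinite path labeled $w$ from a state over $[u]$ satisfies the parity condition iff $uw\in L$.
- **(N2)** Every finite path of rank $i$ is a prefix of a cycle of rank $i$.
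- **(N3)** A state on a cycle of rank $i\ge2$ is also on a cycle of rank $i-1$.
- **(N4)** States over the same component are mutually reachable.

**Lemma 4.2.** *From a DPA with $n$ states and ranks in $[0..d]$ one can compute, in polynomial time, the graph of classes and a normal presentation with at most $n$ states and ranks in $[0..d]$.*

A *path for* $w[j..k]$, or for $w[j..]$, is a path with that label that starts in any state over $[w[..j)]$.

**Lemma 4.3.** *The following hold in every normal presentation of $L$.*

1. *If no prefix of $w$ has a trivial class, then $\Omega^{word}(w)$ is the largest rank of a path for a suffix of $w$.*
2. *If $j\le k$, and $[w[..j)]$ and $[w[..k]]$ lie in the same component, then $\rho(j,k)$ is the largest rank of a path for $w[j..k]$.*

Item 1 is essentially the characterization by co-runs in [ES22]. We include a proof that fits our definitions. By item 2, extending an infix on either side within a component cannot increase its rank.

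## 5 Defining the robustness value

### 5.1 Defining natural ranks of letters

**Definition 5.1 (Rank of a letter).** A position $j\le k$ is a *witness* for $k$ if $j=k$ or $\rho(j,k)<\rho(j,k-1)$. The rank of the $k$-th letter of $w$ is
$$\lambda(w[..k])=\min\{\rho(j,k): j\text{ is a witness for }k\}.$$

This keeps the idea of an influential letter from [FS25a], but discards no part of the history. It refers only to $L$. The rank is negative if $[w[..k]]$ is trivial, and $\infty$ if the letter moves from one component to another. In all other cases it is a natural number.

In Example 1.1, each $b$ lowers the rank of $ac$ to 0, and each later $a$ does the same to $bc$. The ranks are $1,2,0,2,0,2,\dots$

**Theorem 5.2 (Correlation).** *For every ω-regular $L$ and every $w\in\Sigma^\omega$,*
$$\liminf_k\lambda(w[..k])=\Omega^{word}(w).$$

Resets are unnecessary because a fixed position is a witness only finitely often. The next proposition says that $\lambda$ assigns a low rank only when our requirements force it.

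**Proposition 5.3.** *Let $L$ be prefix-independent.*

1. *The ranking $\lambda$ is the pointwise greatest one that meets Requirements 3.2 and 3.3.*
2. *If $\Omega^{word}$ takes exactly two values, then $\lambda$ equals the ranking of [FS25a].*

### 5.2 Colors, the value, and its properties

**Definition 5.4 (Color of a letter, after [FS25a]).** Read $w$ while keeping a *retained word* $x$, initially empty, and put $\lambda(\varepsilon)=\infty$. On a letter $\sigma$, let $i=\lambda(x\sigma)$.

- If $i=-2$ the letter is *white*, and if $i=-1$ it is *black*. In both cases $x$ is unchanged.
- Otherwise, the letter is *yellow* if $i=\infty$ or $i>\lambda(x)$. If it is not yellow, it is *green* for even $i$ and *red* for odd $i$. The retained word becomes $x\sigma$.

The *scores* of white, black, green, red and yellow are $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-1)$ and $(0,0)$, respectively.

For a lasso word, the sequence of pairs (letter, color) is ultimately periodic, as Theorem 6.2 will show.

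**Definition 5.5 (The robustness value, after [FS25a]).** Let $k$ be the length of the shortest preperiod of this sequence. Let $S$ be the total score of the first $k$ letters, and let the *period-value* $\tau$ be the average score over a period. Then
$$\mathit{rbst}_L(w)=(a_w,\ \tau,\ S-k\tau),$$
where $a_w=1$ if $w\in L$ and $a_w=-1$ otherwise. Values are compared lexicographically.

Apart from using $\lambda$, we have fixed three conventions. Rank $\infty$ is neutral. A letter is compared with the last retained letter, as in the automata of [FS25a]. Finally, the period is taken from the colored word, as in [FS25a, Sec. 6]. The decomposition in [FS25a, Def. 5.12] need not be a period of the colors: for "infinitely many $ab$" it puts the only red letter of $(ab)^\omega$ in the period.

**Theorem 5.6 (Satisfaction bar and duality).** *For every lasso word $w$, the value $\mathit{rbst}_L(w)$ is at least the zero tuple iff $w\in L$. Moreover, $\mathit{rbst}_{\overline L}(w)=-\mathit{rbst}_L(w)$.*

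**Example 5.7.** The other requirements of [FS25a] are made concrete there by preferences on particular languages. We check the main ones.

- For $\mathbf G a$, each $a$ is green and each $b$ is black. For $i\ge1$, the value of $b^ia^\omega$ is $(-1,(0,1),(-i,-i))$. The first coordinate of $\tau$ is $-i/(i+1)$ for $(b^ia)^\omega$ and $-1/(i+1)$ for $(ba^i)^\omega$.
- For $\mathbf G(a\to\mathbf F b)$, the period-value of $(ac^ib)^\omega$ is $(0,1)$ if $i=0$ and $(0,\frac{3-i}{i+2})$ otherwise. Shorter response times are preferred.
- For "infinitely many $ab$" over $\{a,b\}$, a letter is green iff it differs from its predecessor. The best words are $(ab)^\omega$ and $(ba)^\omega$.
- For $L_{a\text{-seq}}=\infty a\wedge(\infty aa\to\infty aaa)$, each $b$ has rank 3 and the $i$-th consecutive $a$ has rank $\max(3-i,0)$. The words $a^\omega$, $(ab)^\omega$ and $(aaab)^\omega$ have period-values $(0,1)$, $(0,\frac12)$ and $(0,\frac14)$.

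## 6 Computing the robustness value

Let $L$ be given by a DPA with $n$ states and ranks in $[0..d]$. Running times are for a word RAM.

### 6.1 Getting the ranks and colors: the robustness automaton

Fix a normal presentation with ranks in $[0..d]$, and a word $w$ none of whose prefixes has a trivial class. Let $h\in[1..d+1]$ and let $q$ lie over $[w[..k]]$. The *origin* $o_k^h(q)$ is the least $j\le k+1$ such that some path for $w[j..k]$ ends in $q$ and uses only ranks $\ge h$. The value $k+1$ corresponds to the empty path. Then $o^h_0(q)=1$, and
$$o_k^h(q')=\min\Big(\{k+1\}\cup\{o^h_{k-1}(q): q\xrightarrow{w[k]}q'\text{ has rank}\ge h\}\Big),\tag{1}$$
where $q$ ranges over the states over $[w[..k)]$. Put $o_k^h=\min_q o_k^h(q)$. This number never decreases with $k$.

**Lemma 6.1.** *If the $k$-th letter stays within a component, then*
$$\lambda(w[..k])=\min\{h-1: h\in[1..d+1],\ o_k^h>o_{k-1}^h\}.$$

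A *robustness automaton* for $L$ is a deterministic automaton whose transitions output, for each letter, the rank $i$ and the color of Definition 5.4. By Theorem 5.2, it recognizes $L$ under the forgetful parity condition of [FS25a]: the first negative rank decides, and if there is none, the parity condition applies.

To use Lemma 6.1 it suffices to remember the order of the origins, in the manner of a latest appearance record [GH82].

**Theorem 6.2 (Upper bound).** *The language $L$ has a robustness automaton with at most $(d+2)\,n^{dn+1}$ states. After polynomial preprocessing, it can be simulated without being constructed, using $O(dn\log n)$ bits of state and $O(dn)$ time per letter.*

### 6.2 Computing robustness values

A run of an automaton this large could take exponentially long to become periodic. We show that the colors of a lasso word become periodic after polynomially many letters.

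**Theorem 6.3 (Evaluation).** *After polynomial preprocessing of the DPA, $\mathit{rbst}_L(uv^\omega)$ can be computed in time $O(dn(|u|+n^2|v|))$. In particular, two lasso words can be compared in time polynomial in their representations and in the DPA.*

### 6.3 The size of the robustness automaton

The exponent in Theorem 6.2 is optimal up to a constant factor, even if the individual ranks and colors are not required. A *mean-payoff automaton for $L$* is a deterministic automaton with real weights on transitions whose average weight, on every lasso word, converges to the second coordinate of the period-value. A robustness automaton yields one with the same states.

**Theorem 6.4 (Lower bound).** *For all $t\ge2$ and $m\ge1$ there is a prefix-independent language over three letters such that:*

- *it has a DPA with $t+m$ states and transition ranks in $[0..2m]$; and*
- *every mean-payoff automaton for it has at least $(t!)^m$ states.*

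*Consequently, for $n\ge13$ and $2\le d\le n$, the worst-case size of a smallest robustness automaton is $2^{\Theta(dn\log n)}$.*

The proof makes the automaton maintain $m$ independent orders on $t$ tokens.

### 6.4 Searching for a robust word

Evaluating a given word is easy, but finding a good one is hard.

**Theorem 6.5.** *Given a DPA for $L$, with its alphabet, and $\tau\in\mathbb Q^2$, it is PSPACE-complete to decide whether some lasso word in $L$ has period-value at least $\tau$. Hardness holds for $\tau=(0,1)$, prefix-independent $L$, and ranks in $\{0,1\}$.*

The reduction places several deterministic automata inside one DPA, and the infix ranks examine all of them at once. Hardness arises in a similar way for reducible presentations of sofic shifts [CF22].

## 7 Conclusions

Replacing the reset point by a minimum over witnesses makes the correlation theorem true for all ω-regular languages. The resulting value can be computed on lasso words in polynomial time from a DPA, although its automaton has worst-case size $2^{\Theta(dn\log n)}$ for $2\le d\le n$. We leave open the constant in this exponent, and the complexity of optimizing robustness against an environment.

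## A Omitted proofs

### Proof of Proposition 3.4

The language $L_\leftrightarrow$ is prefix-independent. Injections can make any letter occur infinitely often, and they remove no letter. By Definition 2.1, a word therefore has rank $2-e$, where $e$ is the number of letters among $a,b$ that occur infinitely often. This gives the infix ranks of Example 1.1, with rank 2 for the empty infix.

On $(acbc)^\omega$ we show by induction that $r(k)=k$ for $k\ge1$.

- If $w[k]\in\{a,b\}$, then $w[r(k-1)..k]$ is $a$, $ca$ or $cb$, and has rank 1. The choice $j=k$ shows that $k$ is influential. So $r(k)=k$ and the letter has rank 1.
- If $w[k]=c$, the letter lowers no rank and is not influential. The preceding letter is $a$ or $b$, so $l=k$. Thus $r(k)=k$ and the letter has rank 2.

The liminf is 1, whereas the word has rank 0.

Now suppose that some reset scheme meets Requirement 3.1. Let $x$ end in $a$ or $b$. Since $xc^\omega$ has rank 2, the last letter of some $xc^i$ with $i\ge1$ has rank 2. This forces $r(xc^i)>|x|$. Repeating the argument, we build a word $ac^{i_1}bc^{i_2}ac^{i_3}\cdots$ in which the reset point passes each $a$ or $b$ before the next one arrives. All its letters have rank at least 1, but the word has rank 0, a contradiction. ∎

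**Remark A.1.** Claim 5.4 of [FS25a] suggests a second reading of the definition there, in which $i$ is always the first position. That reading fails too. For $L_{a\text{-seq}}$, an infix has rank 0 iff it contains $aaa$. In $aaab(aab)^\omega$, no position $k>3$ is then influential, so it gets rank $\rho(k,k)\ge2$. The word has rank 1.

### Proof of Lemma 4.2

We use the following known facts. Equivalence of DPA states is decidable in polynomial time [Sch10]. Among the assignments of natural numbers to the transitions of a DPA that preserve its language, there is a pointwise least one, computable in polynomial time [CM99; BL24, Sec. 2]. Under this assignment, (N3) holds, and (N2) holds for paths inside a maximal strongly connected set [BL24, Lemma 2.1].

Compute the graph of classes from the equivalence of states. For each component $C$, take the DPA states over $C$ and the transitions between them. Keep a minimal non-empty subset that is closed under these transitions. Its states are mutually reachable. Every path in $C$ lifts to this subset from any kept state over its first class, so every class of $C$ has a kept state over it. This gives (N1) and (N4).

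Complete each kept part with a rejecting sink, make one of its kept states initial, pass to the least ranks, and delete the sink again. All kept states are reachable, so every infinite path keeps its acceptance status. No rank increases, and (N2) and (N3) now hold. ∎

### Proof of Lemma 4.3

*Item 1.* Consider words with no prefix in a trivial class. Injections preserve this property, since they preserve the classes at the original positions and a trivial class cannot be left.

Let $M(w)$ be the largest rank of a path for a suffix of $w$. Such paths exist because the classes along $w$ eventually stay in one component. A path attaining $M(w)$ sees this rank infinitely often, as otherwise one of its suffixes would have larger rank. By (N1), $M(w)$ is even iff $w\in L$.

We prove by induction on $i$ that $M(w)=i$ iff $\Omega^{word}(w)=i$.

Suppose $M(w)=i$. From each position in the final component there are finitely many paths for the rest of $w$, and each meets a rank $\le i$. So we can cut a suffix of $w$ into finite blocks such that every path for a block has rank $\le i$. Let $I$ be the set of cut points. Each $w'\in \mathit{inj}_I(w)$ contains all the blocks, read from the same classes, so $M(w')\le i$. If $M(w')<i$, then $w'$ has rank below $i$ by induction. If $M(w')=i$, then $w'\in L\Leftrightarrow w\in L$. By induction $w$ has no rank below $i$, so it has rank $i$.

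Conversely, suppose $\Omega^{word}(w)=i$, as shown by a set $I$, and $M(w)\ne i$. By induction and parity, $M(w)\ge i+2$. Take a path attaining $M(w)$. By (N2) and repeated use of (N3), each of its states lies on a cycle of rank $i+1$. Inject the labels of these cycles at the positions of $I$ that the path covers, and $\varepsilon$ at the earlier ones.

A suffix of the resulting word $w'$ has a path of rank $i+1$ that sees $i+1$ infinitely often. So $w'$ and $w$ disagree on membership in $L$. Also $M(w')>i$, so by induction $w'$ has no rank below $i$. This contradicts the choice of $I$.

*Item 2.* Put $u=w[..j)$ and $v=w[j..k]$, and let $\mu$ be the largest rank of a path for this infix. If $uvz\sim_L u$, then every path for a suffix of $u(vz)^\omega$ reads $v$ from a state over $[u]$. By item 1, that word has rank at most $\mu$. By (N2), a path attaining $\mu$ extends to a cycle of rank $\mu$, with some label $vz$. For this $z$ we have $uvz\sim_L u$, and $u(vz)^\omega$ has rank at least $\mu$. ∎

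### Proof of Theorem 5.2

If a prefix of $w$ has a trivial class, all later letters have the same negative rank as $w$. Otherwise, let $i=\Omega^{word}(w)$, and let $e$ be least such that $[w[..e)]$ lies in the final component of $w$. We apply Lemma 4.3.

Fix $j\ge e$. Each of the finitely many paths for $w[j..]$ meets a rank $\le i$. Hence there is a least $k\ge j$ with $\rho(j,k)\le i$. Then $j$ is a witness for $k$, so $\lambda(w[..k])\le i$. As $j$ is arbitrarily large, the liminf is at most $i$.

Some suffix $w[j_0..]$ has a path of rank $i$. Thus $\rho(j,k)\ge i$ whenever $j_0\le j\le k$. A position $j<j_0$ is a witness for only finitely many $k$. Indeed, the sequence $\rho(j,j),\rho(j,j+1),\dots$ is eventually $\infty$ if $j<e$, and is a non-increasing sequence of natural numbers if $j\ge e$. So $\lambda(w[..k])\ge i$ for all large $k$. ∎

### Proof of Proposition 5.3

*Item 1.* Every infix of $v$ has rank at least $\rho(1,|v|)$, and hence so does every letter. For the first $k$ with $\rho(1,k)=\rho(1,|v|)$, position 1 is a witness. This proves Requirement 3.2. A witness in $x$ remains a witness in $zx$, with the same rank, which proves Requirement 3.3.

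Let $f$ meet both requirements. Let $j$ be a witness for the last position $k$ of $x$, and put $v=x[j..k]$. Apply Requirement 3.2 to $v$ and, if $j<k$, to $x[j..k)$. This gives $f(v)=\rho(j,k)$. By Requirement 3.3, $f(x)\le\rho(j,k)$. Hence $f(x)\le\lambda(x)$.

*Item 2.* Call the two ranks *low* and *high*. The empty infix is high, since by Lemma 4.3 and (N2) some periodic word has the high rank. We prove that the rankings agree at $k$ together with the following invariant, which is vacuous for $k=0$:

> If $j<r(k)$ and $w[j..k]$ is high, then $\rho(j,k')=\rho(r(k),k')$ for all $k'\ge k$.

The rank $\lambda(w[..k])$ is low iff for some $j\le k$ the infix $w[j..k)$ is high and $w[j..k]$ is low. By the invariant for $k-1$, we can take $j\ge r(k-1)$. So $\lambda(w[..k])$ is low iff $k$ is influential.

If $k$ is influential, both rankings give the low rank. The invariant is vacuous, because $w[r(k)..k]$ is low.

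Otherwise both rankings give $\rho(k,k)$, which is high. Let $j<r(k)$ with $w[j..k]$ high, and let $l$ be as in Section 3. We know that $\rho(l,k')=\rho(r(k),k')$ for all $k'\ge k$. If $j\ge l$, then $\rho(j,k')$ lies between these two numbers. If $j<l$, the minimality of $l$ gives $l=r(k-1)$, and the invariant for $k-1$ applies. ∎

### Proof of Theorem 5.6

The first statement holds because $a_w$ is the leading coordinate.

The languages $L$ and $\overline L$ have the same classes and components. Take a normal presentation of $L$. Over a component that has transitions, the least rank $b$ is 0 or 1, by (N2) and (N3). Add $1-2b$ to all ranks over this component.

The result is a normal presentation of $\overline L$. Only (N3) needs a comment, in the case $b=0$ and new rank 2. There we need every state to lie on a cycle of old rank 0, which follows from (N4).

By Lemma 4.3, the ranks of non-empty infixes within a component all shift by the same odd number. Hence so do the letter ranks. Rank $\infty$ is unchanged, and $-1$ and $-2$ are exchanged. The retained words are therefore the same for both languages.

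Two consecutive retained letters of finite rank lie in one component, so their comparison is unchanged. Thus white and black are exchanged, green and red are exchanged, and yellow is preserved. All scores change sign, the shortest preperiod stays the same, and $a_w$ changes sign. ∎

### Proof of Lemma 6.1

By Lemma 4.3, for $j\le k$ we have $j\ge o^h_k$ iff $h\le\rho(j,k)<\infty$. The same holds with $k-1$ in place of $k$.

Let $j$ be a witness for $k$ with finite rank $\rho(j,k)=h-1$. Then $j<o_k^h$. Either $j=k$ or $h\le\rho(j,k-1)<\infty$, and in both cases $j\ge o_{k-1}^h$. So $o_k^h>o_{k-1}^h$.

Conversely, suppose $o_k^h>o_{k-1}^h$ and put $j=o^h_{k-1}\le k$. The infix $w[j..k]$ stays within a component, so $\rho(j,k)$ is finite and therefore below $h$. Either $j=k$ or $\rho(j,k-1)\ge h$. So $j$ is a witness, and $\lambda(w[..k])\le h-1$. ∎

### Proof of Theorem 6.2

Use the presentation of Lemma 4.2. A state stores:

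- the class of the retained word;
- the rank of its last letter, in $[0..d]\cup\{\infty\}$;
- for each $h\in[1..d]$, the total preorder that the origins $o^h_k(q)$ induce on the states over that class.

A total preorder on at most $n$ elements is described by a map into $[1..n]$. This gives at most $n(d+2)n^{dn}$ states.

The graph of classes tells whether the next letter has a negative rank or rank $\infty$. If it has neither, Lemma 6.1 applies. The minimum $o^h$ increases iff no minimal state of the $h$-th preorder has a transition of rank $\ge h$ on this letter. For $h=d+1$ it always increases. So the state determines the rank and the color.

A white or black letter leaves the state unchanged. For other letters, (1) determines the new preorders, since $k+1$ exceeds all the old origins. Applying (1) and renumbering the values into $[1..n]$ takes $O(n)$ time for each $h$. ∎

### Proof of Theorem 6.3

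The class of the retained word is maintained by a deterministic automaton with at most $n$ states. So we can find $0\le\alpha<n$ and $1\le\beta\le n$ such that, for $U=uv^\alpha$ and $V=v^\beta$, this class is the same after $U$ and after $UV$. All copies of $V$ after $U$ then have the same white and black positions, and retain the same subword $y$. If $y$ is empty, the colors are periodic after $U$.

Otherwise the retained word is $xy^\omega$, where $x$ is retained from $U$ and $xy\sim_L x$. Consider a position $k>|x|+n|y|$ in this word. We claim that no $j\le k-n|y|$ is a witness for $k$.

If there is no path for the infix from $j$ to $k-1$, then $\rho(j,k-1)=\rho(j,k)=\infty$. Otherwise take any such path. Its last $n|y|$ letters lie in the periodic part. Among the $n+1$ states it visits there at distances $|y|$ apart, two are equal. By determinism, its next transition repeats one that it has already taken. Hence no path loses rank at position $k$, and $\rho(j,k)=\rho(j,k-1)$. This proves the claim.

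So the rank at $k$ is determined by the ranks of infixes within the last $n|y|$ positions. These infixes lie in the periodic part, and their ranks are invariant under a shift by $|y|$. The letter ranks therefore have period $|y|$ after $xy^n$. It follows that the colored word has period $|V|$ after $UV^{n+1}$.

Simulate the automaton of Theorem 6.2 on $UV^{n+2}$, which has length $O(|u|+n^2|v|)$. This yields a preperiod and a period of the colored word. To get the shortest preperiod, shorten it for as long as its last entry equals the entry $|V|$ positions later. Then $S$ and $\tau$ are obtained by counting, and $a_w$ by running the DPA. ∎

### Proof of Theorem 6.4

**The automaton.** The states form a *ring* $p_0,\dots,p_{t-1}$ and a *ladder* $\ell_0,\dots,\ell_m$, with $\ell_0=p_0$. The transitions are given below as pairs (target, rank).

| state | $a$ | $b$ | $c$ |
|---|---|---|---|
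| $\ell_i$, $0\le i\le m$ | $(\ell_{\min(i+1,m)},\,2m)$ | $(p_1,\,2i)$ | $(p_0,\,\min(2i+1,2m))$ |
| $p_s$, $1\le s<t$ | $(p_s,\,2m)$ | $(p_{(s+1)\bmod t},\,2m)$ | $(p_0,\,2m)$ |

All runs merge on reading $c$. On a word without $c$, all ranks are even and all runs accept. Thus all states are equivalent, and the language is prefix-independent. It contains $a^\omega$ but not $c^\omega$.

The transitions of rank $2m$ strongly connect all states, and every rank in $[0..2m]$ occurs. So the automaton is a normal presentation of its language.

**Rounds and tokens.** For $i\in[0..m]$, let the *block* $B_i$ be $a^ib$. It rotates the ring by one step. Its path has rank $2i$ from $p_0$, and rank $2m$ from the other ring states. For $s\in[0..t-1]$ define the *round*
$$R_{s,i}=B_m^{\,s}\,B_i\,B_m^{\,2t-s-1}.$$
We call the displayed $B_i$ its *main block*.

On a sequence of rounds, *token* $s$ is the path that starts in $p_{-s\bmod t}$. It is in this state at the start of every round. At each block boundary, the tokens occupy all ring states. Token $s$ meets rank $2i$ in the main block of $R_{s,i}$, and meets only rank $2m$ elsewhere.

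For a *level* $g\in[0..m-1]$, say that the main block of $R_{s,i}$ *hits* $s$ at level $g$ if $i\le g$. The *queue* of level $g$ lists the tokens from least to most recently hit at that level. All queues are defined once every token has been hit at level 0.

**Claim A.2.** *Suppose all queues are defined when a round $R_{s,i}$ starts. If $s$ heads the queue of some level $g\ge i$, the round has exactly one yellow letter. Otherwise it has none. All its other letters are green.*

*Proof.* Fix a level $g$ and $h\in\{2g+1,2g+2\}$. Let $k$ be the end of a block at which the queues are defined. Let $\beta(s')$ be the first position of the last block that hit token $s'$ at level $g$. We show that $o_k^h=\min_{s'}\beta(s')$.

The path that starts in $\ell_m$ at position $\beta(s')$ reads that block with rank $2m$. It ends the block in $p_1$, where it joins token $s'$. From there to position $k$ it sees only ranks $\ge2g+2$. So $o_k^h\le\beta(s')$.

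A path that starts before all the $\beta(s')$ is on the ring at the end of the block in which it starts. There it coincides with some token $s'$, before position $\beta(s')$. It therefore meets a rank $\le2g$. This proves the equality.

Hence $o^h$ increases during a block iff the block hits the head of the queue of level $g$. It cannot increase on $a$, all of whose transitions have rank $2m$. By Lemma 6.1, all letters of the round have rank $2m$, with one possible exception. The $b$ of the main block has rank $2g$ for the least level $g\ge i$ whose queue is headed by $s$, if there is such a level. In that case the next letter is yellow. The letter before the round has rank $2m$, so all other letters are green. ∎

**Setting the queues.** For an ordering $\pi=(\pi(1),\dots,\pi(t))$ of the tokens, put
$$U_{\pi,i}=R_{\pi(1),i}\cdots R_{\pi(t),i}.$$
This word sets the queues of levels $\ge i$ to $\pi$ and leaves the lower queues unchanged. Fix an ordering $\mathit{id}$. For a tuple $\vec\pi=(\pi_0,\dots,\pi_{m-1})$, put
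$$W_{\vec\pi}=U_{\mathit{id},0}\,U_{\pi_0,0}\,U_{\pi_1,1}\cdots U_{\pi_{m-1},m-1}.$$
After $W_{\vec\pi}$, the queue of level $g$ is $\pi_g$. These $(t!)^m$ words all have the same length.

Let $Y$ be a sequence of rounds that begins with $U_{\mathit{id},0}$. When $Y$ is repeated, all copies after the first have the same number of yellow letters, regardless of any earlier rounds. Call this number $\mathit{cost}(Y)$.

**Counting states.** Let $\mathcal D$ be a mean-payoff automaton for the language. Consider the graph on its states whose edges are given by reading one round. Choose a state $q$ in a reachable bottom strongly connected set of this graph. If $Y$ as above labels a cycle on $q$, then by Claim A.2 this cycle has total weight $|Y|-\mathit{cost}(Y)$.

Suppose $W=W_{\vec\pi}$ and $W'=W_{\vec\pi'}$ lead from $q$ to the same state, with $\vec\pi\ne\vec\pi'$. Let $i$ be least with $\pi_i\ne\pi'_i$. For an ordering $\theta$, define the test word
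$$T_\theta=U_{\mathit{id},i+1}\prod_{e=1}^{t}\big(R_{\theta(e),i+1}\,R_{\theta(e),i}\big).$$
Choose a sequence of rounds $Z_\theta$ that returns to $q$ after $WT_\theta$. Both $WT_\theta Z_\theta$ and $W'T_\theta Z_\theta$ label cycles on $q$. The difference of their weights is the difference of the weights of $W$ and $W'$ from $q$. So
$$D(\theta)=\mathit{cost}(WT_\theta Z_\theta)-\mathit{cost}(W'T_\theta Z_\theta)$$
does not depend on $\theta$. We now compute $D(\theta)$ using Claim A.2.

- After $T_\theta$, all queues agree in the two words. So $Z_\theta$ and the next $U_{\mathit{id},0}$ contribute nothing.
- The remaining rounds of $W$ and $W'$, followed by $U_{\mathit{id},i+1}$, contribute a number $D_0$ that does not depend on $\theta$.
- From then on the queues of levels above $i$ agree. So the rounds $R_{\theta(e),i+1}$ contribute nothing.
- When $R_{\theta(e),i}$ starts, token $\theta(e)$ is last in every queue above level $i$. Since $t\ge2$, the round has a yellow letter iff $\theta(e)$ heads the queue of level $i$.

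All $t$ rounds of the last kind have a yellow letter iff the queue of level $i$ was $\theta$ before the test. Hence $D(\pi_i)>D_0>D(\pi'_i)$, a contradiction. So $\mathcal D$ has at least $(t!)^m$ states.

For the final statement, take $t=\lfloor(n-1)/6\rfloor$ and $m=\min(\lfloor d/2\rfloor,t)$. Even with ranks on states, the DPA has at most $3(t+m)+1\le n$ states. Since $m=\Omega(d)$, we get $(t!)^m=2^{\Omega(dn\log n)}$. Theorem 6.2 gives the matching upper bound. ∎

### Proof of Theorem 6.5

**Membership.** Take the product of the DPA and the automaton of Theorem 6.2. Its states have polynomial-size descriptions, and its transitions are computable in polynomial time. Weight each transition by its score minus $\tau$, scaled to integers. We ask for a reachable cycle that is accepting for the DPA and has total weight lexicographically at least $(0,0)$.

If such a cycle exists, there is one of at most exponential length. To see this, decompose the cycle into simple cycles, and keep for each of its edges one simple cycle through that edge. The kept cycles combine into a cycle $C$ of at most exponential length with the same set of edges. In particular, $C$ is accepting.

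If some simple cycle of the decomposition has a positive first coordinate, exponentially many extra copies of it make the weight of $C$ positive. Otherwise all first coordinates are zero. Then either some simple cycle has a positive second coordinate, and we add copies of that one, or all the simple cycles have weight zero and $C$ already suffices.

A path and a cycle of exponential length can be guessed step by step with counters of polynomial size. By Savitch's theorem, the problem is in PSPACE.

**Hardness.** We reduce from *periodic satisfiability*, which is PSPACE-complete [Orl81]. The input is a CNF formula $\varphi(x,x')$ over two blocks of $t\ge1$ variables. The question is whether there is an infinite sequence $x_1,x_2,\dots$ in $\{0,1\}^t$ with $\varphi(x_i,x_{i+1})$ for all $i$. If there is one, there is a periodic one.

Let $\Delta=\{0,1,\sharp\}$ and $N=2t+2$. Call a word in $\Delta^N$ *bad* if it begins with $\sharp$ and is not of the form $\sharp x\sharp x'$ with $x,x'\in\{0,1\}^t$ and $\varphi(x,x')$. Build the following partial DFAs, each with $O(N)$ states and no useless states:

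- $\mathcal D_0$, with three states, for $\{0,1\}^*\cup\sharp^*$;
- an acyclic DFA for $\Delta^{N-1}$;
- an acyclic DFA for the bad words outside $\sharp\{0,1\}^t\sharp\{0,1\}^t$;
- for each non-tautological clause, an acyclic DFA for the words $\sharp x\sharp x'$ that falsify it.

Number them $\mathcal D_0,\dots,\mathcal D_z$. The labels of paths in their disjoint union form the set
$$F=\Delta^{<N}\cup\{\text{bad words}\}\cup\{0,1\}^*\cup\sharp^*.$$
Give all these transitions rank 1. Send each missing $\Delta$-transition to the initial state of $\mathcal D_0$, with rank 0. Add letters $r_0,\dots,r_z$, where $r_i$ leads from every state to the initial state of $\mathcal D_i$, with rank 1. Let $L$ be the language of the resulting DPA, started in the initial state of $\mathcal D_0$.

All runs merge on any $r_i$. On a word in $\Delta^\omega$, every run ends in $\mathcal D_0$, and accepts iff both bits and $\sharp$ occur infinitely often. So all states are equivalent, and $L$ is prefix-independent. The transitions of rank 1 strongly connect all states, so the DPA is a normal presentation.

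No letter is white or black, and a letter is green iff it has rank 0. A lasso word thus has period-value at least $(0,1)$ iff almost all its letters have rank 0. Such a word is in $L$ by Theorem 5.2.

Let $n_k=k+1-o_k^1$. This is the length of the longest suffix of $w[..k]$ that labels a path using only rank 1. By Lemma 6.1, the $k$-th letter has rank 0 iff $n_k\le n_{k-1}$. In particular, every occurrence of a letter $r_i$ has rank 1.

Given a periodic solution, consider the lasso word $\sharp x_1\sharp x_2\cdots$. None of its infixes of length $N$ is in $F$. So $n_k=N-1$ for all $k\ge N-1$, and almost all letters have rank 0.

Conversely, suppose almost all letters of $w$ have rank 0. Then $n_k$ is eventually constant, and a suffix of $w$ lies in $\Delta^\omega$. Since $w\in L$, this suffix has infinitely many bits and infinitely many $\sharp$. So infinitely many of its infixes of length $N$ begin with a bit followed by $\sharp$. These are not in $F$, and hence the eventual value of $n_k$ is below $N$.

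Bad words are in $F$, so they occur in $w$ only finitely often. Every sufficiently late $\sharp$ therefore begins an infix $\sharp x\sharp x'$ with $\varphi(x,x')$. These overlapping infixes spell an infinite solution. ∎
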